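# THE SPACES IN WHICH THE INTERIORITY CONSTRAINT QUALIFICATION GIVES CONVEX DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For lower semicontinuous convex programs on a Fréchet space, strong duality holds whenever the feasible perturbations form an absorbing subset of a barreled space. We determine which decision spaces can replace Fréchet spaces in this theorem, among the locally convex spaces that have a bounded web (for instance, webbed or Souslin spaces) and are quasi-complete or barreled. They are the spaces with a finer Fréchet topology and the duals of metrizable spaces, paired with their preduals. The same answer holds for the Robinson–Ursescu theorem. For a barreled webbed space, the Fenchel–Rockafellar formula holds under the core condition for all barreled range spaces exactly when the space is Fréchet or the strong dual of a reflexive Fréchet space.

## 1. Introduction

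In 1999 Zălinescu [16] compared the known sufficient conditions for the duality formula

$$\inf\{\Phi(x,0)\mid x\in X\}=\max\{-\Phi^*(0,z^*)\mid z^*\in Z^*\}.\tag{1}$$

For a proper lower semicontinuous convex function $\Phi$, his Theorem 3(iv) requires that $X$ be a Fréchet space and that

$$0\in{}^{ib}(\operatorname{Pr}_Z(\operatorname{dom}\Phi)).\tag{2}$$

Condition (2) means that $\operatorname{Pr}_Z(\operatorname{dom}\Phi)$ is absorbing in its linear hull and that this hull is barreled. It contains the conditions of Rockafellar [10] and of Attouch and Brézis [1]. Its sufficiency rests on the open mapping theorem of Robinson [9] and Ursescu [12].

Later accounts of this type of condition, such as [2, 17], also take $X$ metrizable. For linear operators, the question of what can replace a Fréchet domain led to the theory of Pták [8] and Kelley [5]. We answer the convex question in a class containing the usual spaces of functions, measures and distributions. The terminology is explained in Section 2. No separability is assumed.

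**THEOREM 1.** *Let $X$ be a separated locally convex space with a bounded web, and suppose that $X$ is quasi-complete or barreled. The following statements are equivalent:*

(i) *for every separated locally convex space $Z$ and every proper lower semicontinuous convex function $\Phi$ on $X\times Z$, condition* (2) *implies* (1);

(ii) *$X$ has a finer Fréchet topology, or there is a metrizable locally convex space $F$ such that $X=F^*$ and $X^*=F$.*

Thus the theory of [16] extends to duals of Fréchet spaces, such as the tempered distributions, and within this class it extends to nothing essentially different. The obstruction is not a linear one. Statement (i) fails for $\mathbf R^{\mathbf N}\times\mathbf R^{(\mathbf N)}$, although this space satisfies Pták's open mapping theorem and both factors satisfy (i).

Sufficiency is proved in Section 3 and necessity in Sections 4–6. Section 7 treats the Fenchel–Rockafellar formula.

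## 2. Completeness notions

All spaces are real separated locally convex spaces (s.l.c.s.), and $\mathbf N=\{1,2,\dots\}$. We write $\Gamma(X)$ for the proper lower semicontinuous (l.s.c.) convex functions on $X$, $\mathcal V_X$ for the closed convex neighborhoods of $0$, $C^i$ for the core of $C$, and $C^\circ$ for its polar. A *disk* is a nonempty absolutely convex set. For $R\subset X\times Z$ we put $R(U)=\operatorname{Pr}_Z(R\cap(U\times Z))$.

The space $X$ is *quasi-complete* if its closed bounded sets are complete. In this case each closed bounded disk $D$ is the unit ball of a Banach space $X_D$, and $\sum 2^{-n}x_n$ converges for every bounded sequence $(x_n)$. Baire's theorem in the spaces $X_D$ gives:

(B) *If a quasi-complete space is the union of the linear hulls of countably many closed disks, then each bounded set is absorbed by one of these disks.*

A *bounded web* in $X$ is a family of sets $C_s$, indexed by the finite sequences in $\mathbf N$, with the following properties:

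- $C_\emptyset=X$ and $C_s=\bigcup_n C_{(s,n)}$;
- for every $\sigma\in\mathbf N^{\mathbf N}$ there are $\lambda_k>0$ such that $(\lambda_kx_k)$ is bounded whenever $x_k\in C_{\sigma|k}$ for all $k$.

Every webbed space in the sense of De Wilde has a bounded web. Webbed spaces include Fréchet spaces, (LF)-spaces and their strong duals. They are stable under closed subspaces, continuous linear images, and countable products and inductive limits; see [3] or [6, §35]. A Souslin space also has a bounded web: take the images of the cylinders under a continuous surjection from $\mathbf N^{\mathbf N}$.

A sequence of subsets of $X$ is *null* if every neighborhood of $0$ contains all but finitely many of them.

The space $X$ has the *Krein–Šmulian property* if a convex set $C\subset X^*$ is $w^*$-closed whenever $C\cap U^\circ$ is $w^*$-closed for all $U\in\mathcal V_X$. Fréchet spaces have this property by the Krein–Šmulian theorem. So does the dual of a Fréchet space $F$, with the topology of compact convergence. Indeed, its dual is $F$, and a convex subset of $F$ meeting every compact disk in a closed set is sequentially closed, hence weakly closed.

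## 3. The fundamental duality formula

The *marginal function* of $\Phi$ is $h(z)=\inf_x\Phi(x,z)$. When $h(0)$ is finite, (1) says that $\partial h(0)\ne\emptyset$.

**PROPOSITION 2.** *For a s.l.c.s. $X$ the following statements are equivalent:*

(i) *statement* (i) *of Theorem 1 holds;*

(ii) *if $Z$ is barreled and the marginal function of a sublinear $\Phi\in\Gamma(X\times Z)$ is finite everywhere, then it is l.s.c.;*

(iii) *if $Z$ is barreled, $R\subset X\times Z$ is closed and convex, $(x_0,z_0)\in R$ and $z_0\in(R(X))^i$, then $R(x_0+U)$ is a neighborhood of $z_0$ for every $U\in\mathcal V_X$.*

PROOF. (i) ⇒ (ii) Applying (i) to $\Phi(\cdot,z+\cdot)$ shows that $h$ is subdifferentiable at every $z$.

(ii) ⇒ (iii) We may take $(x_0,z_0)=(0,0)$. By convexity, $R(U)$ is absorbing. The gauge of the closed convex set $R\cap(U\times Z)$ belongs to $\Gamma(X\times Z)$. Its marginal function $h$ is the gauge of $R(U)$, and is therefore finite. By (ii), $[h\le1/2]$ is closed, convex and absorbing. It is thus a neighborhood of $0$, and it lies in $R(U)$.

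(iii) ⇒ (i) Let $Z_0=\operatorname{span}\operatorname{Pr}_Z(\operatorname{dom}\Phi)$, and regard $R=\operatorname{epi}\Phi$ as a closed convex subset of $X\times(Z_0\times\mathbf R)$. Choose $x_0,t_0$ with $\Phi(x_0,0)<t_0$. Convexity and (2) give $(0,t_0)\in(R(X))^i$. By (iii), $h$ is bounded above near $0$ in $Z_0$. If $h(0)=-\infty$, then (1) is trivial. Otherwise $h|_{Z_0}$ is continuous at $0$, and a continuous linear extension of one of its subgradients belongs to $\partial h(0)$. ∎

We say that $X$ has *property* (RU) when these statements hold. By (ii), this property depends only on the pair $(X,X^*)$, and it is preserved when $X^*$ is replaced by a smaller separating subspace.

**THEOREM 3.** *Let $X$ have the Krein–Šmulian property, let $Z$ be a s.l.c.s., and let $R\subset X\times Z$ be a closed convex set containing $(0,0)$. Suppose that $\overline{R(U)}$ is a neighborhood of $0$ for every $U\in\mathcal V_X$. Then*

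$$t\,\overline{R(U)}\subset R(U)\qquad(U\in\mathcal V_X,\ 0<t<1).$$

PROOF. The set $R\cap(U\times Z)$ satisfies the same hypotheses, so it suffices to prove that $t\overline{R(X)}\subset R(X)$.

Let $V\in\mathcal V_X$ be a disk. If $(x^*,z^*)\in R^\circ$ and $x^*\in V^\circ$, then $z^*\le2$ on $\overline{R(V)}$. Hence $R^\circ\cap(V^\circ\times Z^*)$ is $w^*$-compact.

Fix $z_0\in t\overline{R(X)}$ and put

$$\psi(x^*)=\min\{1-\langle z_0,z^*\rangle\mid(x^*,z^*)\in R^\circ\},$$

with $\min\emptyset=\infty$. The function $\psi$ is proper and convex, and $1-t\le\psi(0)\le1$. Each set $[\psi\le r]\cap V^\circ$ is the projection of a compact set. By the Krein–Šmulian property, $\psi$ is $w^*$-l.s.c.

Therefore $\psi$ has a $w^*$-continuous affine minorant which is positive at $0$. Its linear part gives $x\in X$ with $\langle x,\cdot\rangle\le\psi$. This says that $(x,z_0)\in R^{\circ\circ}=R$. ∎

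**COROLLARY 4.** *Every space with the Krein–Šmulian property has* (RU). *So does every s.l.c.s. satisfying* (ii) *of Theorem 1.*

PROOF. In Proposition 2(iii), translated to the origin, $\overline{R(U)}$ is a neighborhood of $0$ because $Z$ is barreled. Theorem 3 gives the first assertion.

For the second, apply the first to the finer Fréchet topology, or to the dual of the completion of $F$. Then pass to the smaller dual $X^*$. ∎

REMARK 1. For Fréchet spaces, Proposition 2(iii) is the theorem of Ursescu [12]; for Banach spaces it is also due to Robinson [9]. The proof of Theorem 3 adapts the dual argument used by Pták [8] for linear operators.

REMARK 2. Condition (2) is unchanged when a continuous linear function of $x$ is subtracted from $\Phi$. Consequently the formulae for conjugates and $\varepsilon$-subdifferentials in [16, Theorems 6(v), 8(v), 10(v)] hold, with the same proofs, for every $X$ with (RU).

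## 4. A barreled space of perturbations

Let $W$ be the space of functions $z:\mathbf N^2\to\mathbf R$ such that

$$\lim_k\frac{z(n,k)}k=0\ \ (n\in\mathbf N),\qquad \lim_n\sup_k\frac{|z(n,k)|}{2^n}=0,\qquad \limsup_n\limsup_k|z(n,k)|<\infty.$$

It contains the constants. Let $M$ be the space of functions $\mu:\mathbf N^2\to\mathbf R$ for which all the seminorms

$$r_0(\mu)=\sum_{n,k}2^n|\mu(n,k)|,\qquad r_n(\mu)=\sum_kk|\mu(n,k)|\quad(n\in\mathbf N)$$

are finite. We pair $W$ and $M$ by summation. We give $W$ the topology of uniform convergence on the sets

$$H=\{\mu\in M\mid r_n(\mu)\le t_n\text{ for all }n\ge0\},\qquad t_n>0.\tag{3}$$

Finally, let $\chi_j$ be the characteristic function of $\mathbf N^2\setminus\{1,\dots,j\}^2$.

**PROPOSITION 5.** *The space $W$ is barreled, $W^*=M$, and $\chi_j\to0$ in $W$.*

PROOF. Let $z\in W$ and $\varepsilon>0$. Choose $N$ such that $|z(n,k)|\le\varepsilon2^n$ for $n>N$ and all $k$. For $j\ge N$ and $\mu\in H$,

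$$|\langle z\chi_j,\mu\rangle|\le\varepsilon t_0+\sum_{n=1}^Nt_n\sup_{k>j}\frac{|z(n,k)|}k.$$

Thus $z\chi_j\to0$ in $W$, and in particular $\chi_j\to0$.

It also follows that $z$ is continuous on $H$ for pointwise convergence. In that topology $H$ is compact, so $H$ is $\sigma(M,W)$-compact. The Mackey–Arens theorem gives $W^*=M$.

It remains to show that every $\sigma(M,W)$-bounded set $B$ lies in a set of the form (3). The space $W$ contains all functions supported in the $n$th row which are $o(k)$. The uniform boundedness principle in $c_0$ therefore shows that $r_n$ is bounded on $B$ for $n\ge1$. In the same way, for every $K:\mathbf N\to\mathbf N$,

$$\sup_{\mu\in B}\sum_n\sum_{k\le K(n)}2^n|\mu(n,k)|<\infty.\tag{4}$$

Suppose that $r_0$ is unbounded on $B$. Finitely many rows make a bounded contribution to $r_0$. Hence for each $j$ there are $\mu_j\in B$ and $K_j\in\mathbf N$ with

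$$\sum_{n\ge j}\sum_{k\le K_j}2^n|\mu_j(n,k)|>j.$$

This contradicts (4) for $K(n)=\max_{j\le n}K_j$. ∎

For $m\in\mathbf N$ and $K:\mathbf N\to\mathbf N$ define

$$\alpha_m(n,k)=\begin{cases}k&\text{if }n=m,\\0&\text{otherwise,}\end{cases}\qquad \beta_K(n,k)=\begin{cases}2^n&\text{if }k\le K(n),\\0&\text{otherwise.}\end{cases}$$

**PROPOSITION 6.** *Suppose that functionals $c_{nk}\in X^*$ satisfy the following conditions:*

(a) *for all $x\in X$ and $\varepsilon>0$, one has $\langle x,c_{nk}\rangle<\varepsilon$ for infinitely many pairs $(n,k)$;*

(b) *for each function $w$ of the form $\alpha_m$ or $\beta_K$, there are $x\in X$ and $r\in\mathbf R$ such that $w(n,k)\le r+\langle x,c_{nk}\rangle$ for all $n,k$.*

*Then $X$ does not have* (RU).

PROOF. The function

$$\Phi(x,z)=\sup_{n,k}\bigl(z(n,k)-\langle x,c_{nk}\rangle\bigr)\tag{5}$$

is sublinear and belongs to $\Gamma(X\times W)$. By the definition of $W$, each $z\in W$ satisfies

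$$|z|\le t(1+\alpha_1+\dots+\alpha_N+\beta_K)$$

for suitable $t$, $N$ and $K$. So (b) gives $h<\infty$ on $W$.

By (a), $h(0)=0$ and $h(\chi_j)\ge1$ for all $j$. In particular the convex function $h$ is finite everywhere. If it were l.s.c., then $[h\le1/2]$ would be a neighborhood of $0$ in the barreled space $W$. This is impossible, since $\chi_j\to0$. ∎

REMARK 3. The space $M$ is a variant of the non-distinguished echelon space of Köthe and Grothendieck [6, §31.7]. Doubly indexed families whose iterated limit cannot be reached boundedly are a classical device. Gao, Leung and Xanthos [4] use convex constructions of this kind to study the Krein–Šmulian property of Orlicz pairs.

## 5. A biorthogonality result

Condition (b) asks for vectors on which infinitely many functionals are uniformly bounded below. The next result provides them.

For a disk $A\subset X$, let $L(A)\subset X^*$ be the space of functionals bounded on $A$. Call $A$ *wide* if $L(A)$ has infinite codimension. A *section* of $A$ is its intersection with a subspace of finite codimension in $\operatorname{span}A$, not necessarily closed. We use the same terms for disks $B\subset X^*$, with $L(B)\subset X$.

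Let $u,u_1,\dots,u_r$ be arbitrary linear forms, with $u$ bounded on $A\cap\bigcap_i\ker u_i$. Then some $u-\sum\lambda_iu_i$ is bounded on $A$. To see this, use the Hahn–Banach theorem to extend $u$ from $\operatorname{span}A\cap\bigcap_i\ker u_i$ to a form on $\operatorname{span}A$ which is bounded on $A$. On $\operatorname{span}A$, the difference between $u$ and this extension is a combination of the $u_i$.

Consequently, passing to a section reduces $\operatorname{span}A$ and enlarges $L(A)$, each by finitely many dimensions. Moreover,

$$L(A\cap S^\perp)=L(A)+\operatorname{span}S\quad\text{for finite }S\subset X^*.\tag{6}$$

The same statements hold with $X$ and $X^*$ interchanged.

**PROPOSITION 7.** *Let $A_n\subset X$ and $B_n\subset X^*$ be wide disks for $n\in\mathbf N$. There are $a_n\in X^*$, $e_n\in X$, $x_{nk}\in A_n$ and $b_{nk}\in B_n$ such that*

$$\langle x_{nk},a_n\rangle\ge4^nk,\qquad\langle e_n,b_{nk}\rangle\ge k\qquad(n,k\in\mathbf N),$$

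*and all other pairings between these vectors and these functionals vanish. The statement also holds with $A_n$, $a_n$ and $x_{nk}$ omitted.*

PROOF. We first pass to sections so that, for all $m,n$:

- $\operatorname{span}B_m$ is contained in $L(A_n)$ or has infinite dimension modulo $L(A_n)$;
- $\operatorname{span}A_n$ is contained in $L(B_m)$ or has infinite dimension modulo $L(B_m)$.

Treat the disks in the order $A_1,B_1,A_2,B_2,\dots$. On reaching $B_m$, consider each earlier $A_n$. If $\operatorname{span}B_m$ has finite dimension modulo $L(A_n)$, replace $B_m$ by $B_m\cap L(A_n)$. If $\operatorname{span}A_n\subset L(B_m)+\operatorname{span}S$ for a finite $S\subset X$, replace $B_m$ by $B_m\cap S^\perp$.

These finitely many changes preserve wideness, the infinite-dimensional alternatives and the inclusions already obtained. The disks $A_n$ are treated symmetrically.

Now choose the required elements one at a time, with $a_n$ preceding all $x_{nk}$ and $e_n$ preceding all $b_{nk}$. Let $P\subset X$ and $Q\subset X^*$ be the finite sets chosen so far. For the $a_n$ and $e_m$ already chosen we maintain

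$$a_n\notin L(A_n)+\operatorname{span}(Q\setminus\{a_n\}),\qquad e_m\notin L(B_m)+\operatorname{span}(P\setminus\{e_m\}).\tag{7}$$

A new functional preserves the condition on $a_n$ if it belongs to $L(A_n)$, or if it lies outside

$$N_n=L(A_n)+\operatorname{span}Q.$$

*Choice of $a_j$.* Each $N_n$ has infinite codimension, so it does not contain $P^\perp$. A real vector space is not a finite union of proper subspaces. We may therefore take $a_j\in P^\perp$ outside $N_j$ and outside every $N_n$ for which $a_n$ has been chosen.

*Choice of $b_{mk}$.* Put $B=B_m\cap(P\setminus\{e_m\})^\perp$. By (6) and (7), $e_m$ is unbounded on $B$. Take $b\in B$ with $\langle e_m,b\rangle>k$.

Consider the finitely many $n$ for which $a_n$ has been chosen and $B_m\not\subset L(A_n)$. By the first step, none of the corresponding $N_n$ contains $\operatorname{span}B$. So some $b'\in B$ lies outside all of them. Each of these $N_n$ contains $(1-s)b+sb'$ for at most one $s$. For a suitable small $s>0$, this point serves as $b_{mk}$.

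The vectors $e_j$ and $x_{nk}$ are chosen symmetrically. If the disks $A_n$ are absent, the steps involving them are omitted. ∎

## 6. Necessary conditions

The first two results of this section do not require a web.

**PROPOSITION 8.** *A barreled space with* (RU) *is complete.*

PROOF. Suppose that $\hat x$ belongs to the completion of $X$ but not to $X$. The space $X+\mathbf R\hat x$ is barreled, since it has a dense barreled subspace. Hence $Z=(X+\mathbf R\hat x)/\mathbf R\hat x$ is barreled.

The canonical map $X\to Z$ is a continuous bijection. By Proposition 2(iii) it is an isomorphism. A net in $X$ converging to $\hat x$ converges to $0$ in $Z$, and therefore in $X$. This is a contradiction. ∎

**THEOREM 9.** *Let $X$ be quasi-complete and have* (RU). *Suppose that $X$ is the union of countably many subspaces of infinite codimension, each spanned by a closed disk. Then:*

(i) *in every null sequence of subsets of $X$, all but finitely many sets are bounded;*

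(ii) *$X$ is semi-reflexive.*

PROOF. Let $D$ be a bounded set, to be specified below. List as $(D_n)$ those positive integer multiples of the given disks which contain $D$, and put $B_n=D_n^\circ$. By the bipolar theorem, $L(B_n)=\operatorname{span}D_n$, so $B_n$ is wide. Applying (B) to $D\cup\{x/\varepsilon\}$ gives

$$\forall x\in X,\ \forall\varepsilon>0,\ \exists n:\quad\sup_{b\in B_n}|\langle x,b\rangle|\le\varepsilon.\tag{8}$$

(i) Take $D=\{0\}$. Suppose that a null sequence $(S_n)$ has infinitely many unbounded terms. Let $A_n$ be the absolutely convex hull of $\bigcup_{m\ge n}S_m$. Then $(A_n)$ is a decreasing null sequence of unbounded disks. The subspaces $L(A_n)$ are proper, they increase, and their union is $X^*$. Each of them therefore has infinite codimension.

Apply Proposition 7 and put

$$c_{nk}=b_{nk}+k^{-1}a_n.$$

Condition (a) of Proposition 6 follows from (8) by letting $k\to\infty$. Also, $\langle e_m,c_{nk}\rangle\ge\alpha_m(n,k)$.

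Given $K$, the sequence $(x_{n,K(n)})$ tends to $0$, so $x=\sum_n2^{-n}x_{n,K(n)}$ exists. By biorthogonality,

$$\langle x,c_{nk}\rangle\ge2^nK(n)/k\ge\beta_K(n,k).$$

Thus (b) holds as well, contradicting (RU).

(ii) Suppose that some closed bounded disk $D$ is not weakly compact. Embed $X$ in a product of Banach spaces. Being complete and convex, $D$ is weakly closed in this product. By Tychonoff's theorem, there is a continuous linear map $T$ from $X$ into a Banach space such that $T(D)$ is not relatively weakly compact.

We use the theorem of Lindenstrauss and Pełczyński [7, Theorem 8.1]: the summation operator $\ell^1\to\ell^\infty$, $\xi\mapsto(\sum_{j\le i}\xi_j)_i$, factors through every bounded operator between Banach spaces which is not weakly compact. Apply it to $T|_{X_D}$ and replace $D$ by a multiple. We obtain $x_j\in D$ and an equicontinuous sequence $(y_i)\subset X^*$ such that $\langle x_j,y_i\rangle$ equals $1$ for $j\le i$ and $0$ otherwise.

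Let $y$ be a $w^*$-cluster point of $(y_i)$, and put $u_i=y-y_i$. The sequence $(u_i)$ is equicontinuous, has $0$ as a $w^*$-cluster point, and satisfies

$$\langle x_j,u_i\rangle=\begin{cases}1&\text{if }i<j,\\0&\text{otherwise.}\end{cases}$$

Form the disks $B_n$ for this $D$, and take $e_n$, $b_{nk}$ from the last assertion of Proposition 7. For each $n$, let $i(n,1)<i(n,2)<\cdots$ enumerate the indices $i$ for which

$$|\langle e_m,u_i\rangle|<4^{-n}\qquad(m\le n).$$

These inequalities define a $w^*$-neighborhood of $0$, so $0$ is still a cluster point of $(u_{i(n,k)})_k$. Put

$$c_{nk}=b_{nk}+4^nu_{i(n,k)}.$$

Condition (a) again follows from (8).

For fixed $m$, the numbers $4^n\langle e_m,u_{i(n,k)}\rangle$ have modulus at most $1$ when $n\ge m$. They are also bounded on the finitely many remaining rows. Hence $e_m$ verifies (b) for $\alpha_m$.

Given $K$, take

$$x=\sum_n2^{-n}x_{i(n,K(n))+1}\in D.$$

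Then $\langle x,b_{nk}\rangle\ge-1$, because $D\subset D_n$. Moreover, $\langle x,u_{i(n,k)}\rangle$ is always nonnegative, and is at least $2^{-n}$ when $k\le K(n)$. So $\langle x,c_{nk}\rangle\ge\beta_K(n,k)-1$. Proposition 6 again contradicts (RU). ∎

PROOF OF THEOREM 1. The implication (ii) ⇒ (i) is Corollary 4. Assume (i). By Proposition 8, $X$ is quasi-complete in either case.

Let $(C_s)$ be a bounded web, and let $D_s$ be the closed absolutely convex hull of $C_s$. Call $\sigma\in\mathbf N^{\mathbf N}$ a *branch* if all the sets $C_{\sigma|k}$ are nonempty. Every point of $X$ lies in $\bigcap_kC_{\sigma|k}$ for some branch.

For each branch, the sequence

$$\bigl(k^{-1}\lambda_kD_{\sigma|k}\bigr)_k\tag{9}$$

is null. Otherwise we could choose $x_k\in C_{\sigma|k}$ and a continuous seminorm $p$ with $p(\lambda_kx_k)>k$ for infinitely many $k$.

*Case 1: for some branch, every $\operatorname{span}D_{\sigma|k}$ has finite codimension.* Choose finite-dimensional compact disks $P_k$ such that $D_{\sigma|k}+P_k$ is absorbing. These sums are closed, so their gauges $p_k$ are l.s.c. seminorms. By (9), each neighborhood of $0$ absorbs one of the sums. The seminorms $p_k$ therefore define a finer metrizable topology.

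To prove its completeness, it suffices to consider a series $\sum x_i$ with $p_k(x_i)\le4^{-i}$ for $k\le i$. The sequence $(2^ix_i)$ is bounded in $X$, so the series converges in $X$ to some $x$. Lower semicontinuity gives

$$p_k\Bigl(x-\sum_{i\le j}x_i\Bigr)\le\sum_{i>j}4^{-i}\qquad(j\ge k).$$

Hence the finer topology is a Fréchet topology.

*Case 2: on every branch, some $\operatorname{span}D_{\sigma|k}$ has infinite codimension.* There are only countably many such subspaces, and they cover $X$. Theorem 9 therefore applies.

By its first assertion and (9), every branch has a bounded $D_{\sigma|k}$. So $X$ is a countable union of closed bounded disks. By (B), every bounded set is absorbed by one of them. Thus the strong dual $F$ of $X$ is metrizable. The second assertion of Theorem 9 gives $F^*=X$. ∎

## 7. Fenchel–Rockafellar duality

For barreled spaces the classification takes a simpler form, and it can be tested on functions with separated variables.

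**THEOREM 10.** *For a barreled s.l.c.s. $X$ with a bounded web, the following statements are equivalent:*

(i) *for every barreled s.l.c.s. $Y$, every continuous linear $A:X\to Y$, and all $f\in\Gamma(X)$, $g\in\Gamma(Y)$ with $0\in(A(\operatorname{dom}f)-\operatorname{dom}g)^i$,*

$$\inf\{f(x)+g(Ax)\mid x\in X\}=\max\{-f^*(A^*y^*)-g^*(-y^*)\mid y^*\in Y^*\};$$

(ii) *$X$ has* (RU);

(iii) *$X$ is a Fréchet space or the strong dual of a reflexive Fréchet space.*

PROOF. (ii) ⇒ (i) Apply (1) to $\Phi(x,y)=f(x)+g(Ax-y)$.

(i) ⇒ (ii) Take $Z$ and $\Phi$ as in Proposition 2(ii), and fix $z_0\in Z$. Put

$$Y=X\times Z,\qquad Ax=(x,0),\qquad f=0,\qquad g(x,z)=\Phi(x,z_0+z).$$

Then $Y$ is barreled and $A(X)-\operatorname{dom}g=Y$. The formula in (i) says that $\partial h(z_0)\ne\emptyset$. Hence $h$ is l.s.c.

(iii) ⇒ (ii) This is Corollary 4.

(ii) ⇒ (iii) Apply Theorem 1. A finer Fréchet topology on a barreled space equals the given topology, by the open mapping theorem. In the other alternative, $X=F^*$ and $X^*=F$ with $F$ metrizable. Since $X$ is barreled, it carries the strong topology, and bounded subsets of $F$ are relatively weakly compact. Thus $F$ is semi-reflexive and metrizable, and so is a reflexive Fréchet space. ∎

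REMARK 4. Let $\Omega\subset\mathbf R^d$ be nonempty and open. With their usual topologies, $\mathcal S'(\mathbf R^d)$ and $\mathcal E'(\Omega)$ have (RU), whereas $C_c(\Omega)$, $\mathcal D(\Omega)$ and $\mathcal D'(\Omega)$ do not. For the last two spaces, the linear open mapping theorem was already known to fail [13, 14]. Wachsmuth [15] illustrates the need for completeness in the normed setting.

If $E$ is a Fréchet space, then $E\times\mathbf R^{(\mathbf N)}$ has (RU) exactly when $E$ is a reflexive Banach space.

REMARK 5. The failure can be made explicit for $X=\mathbf R^{\mathbf N}\times\mathbf R^{(\mathbf N)}$. On $X\times W$ take

$$\Phi((\xi,\eta),z)=\sup_{n,k}\bigl(z(n,k)-\xi_n/k-k\eta_n\bigr).$$

Conditions (a) and (b) hold, so $h$ is finite on $W$ and $h(0)=0$. For finitely supported $z$, a suitable $\xi\ge0$ gives $h(z)\le0$. These functions form a dense subspace of $W$, so every continuous affine minorant of $h$ is constant. However, $h(t\mathbf 1)=t$ for all $t\in\mathbf R$. Thus every perturbed problem is feasible, the primal value is $0$, and the dual value is $-\infty$.

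Nevertheless $X$ is a Pták space, that is, it has the Krein–Šmulian property for linear subspaces. Indeed, let a subspace $L\subset X^*=\mathbf R^{(\mathbf N)}\times\mathbf R^{\mathbf N}$ meet each $U^\circ$ in a closed set. Then $L_0=\{b\mid(0,b)\in L\}$ is sequentially closed, hence closed. We can write

$$L=\{(a,b)\mid a\in L_1,\ b-Ta\in L_0\}$$

with a subspace $L_1$ and a linear map $T$. All subspaces of $\mathbf R^{(\mathbf N)}$ are weakly closed, and all linear maps on it are weakly continuous. So $L$ is closed.

That the Krein–Šmulian property is stronger than Pták's property, and even than Kelley's hypercompleteness, is due to Shavgulidze [11].

We close with two limits of these results. Theorems 1 and 10 quantify over all the perturbation spaces allowed in their statements, and do not classify the spaces $X$ that work with one prescribed $Z$. Also, we do not know whether the web hypothesis can be removed from Theorem 10.
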